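# Sharp Complexity Bounds for the Hybrid Method with Products of Bregman Projections in $L^p$ Spaces

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Sabach introduced a hybrid algorithm and a shrinking algorithm in which a product of $N$ resolvents generates a single half-space. We study their error-free versions for convex feasibility problems in infinite-dimensional $L^p$ spaces, with $f=(1/p)\|\cdot\|^p$ and with the starting point and a solution in the unit ball. For $N\ge2$ and small $\varepsilon$, the worst-case number of iterations needed to come within $\varepsilon$ of every set has order $N^2\varepsilon^{-2p}$ if $p\ge2$, and $(N/\varepsilon^2)^{p/(p-1)}$ if $1<p\le2$. We prove this for the hybrid algorithm for all $1<p<\infty$, and for the shrinking algorithm for $p\ne2$. The earlier parallel algorithm of Reich and Sabach needs only $O(\varepsilon^{-\max\{p,2\}})$ iterations.

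2020 *Mathematics Subject Classification.* 47H05, 47J25, 90C25, 90C60.

*Key words and phrases.* Bregman projection, convex feasibility problem, hybrid method, iteration complexity, lower bound, product of resolvents.

## 1. Introduction

Let $K_1,\dots,K_N$ be closed and convex subsets of a Banach space with a nonempty intersection $K$. We ask how many iterations certain projection methods need in order to produce a point $x$ with

$$(1.1)\qquad R(x):=\max_{1\le i\le N}\operatorname{dist}(x,K_i)\le\varepsilon .$$

These methods originate in the thesis of Haugazeau [6] and in the work of Bauschke and Combettes [2]. Each iterate is the projection of the starting point onto an intersection of half-spaces containing the solutions. Reich and Sabach [9] used this scheme to find common zeroes of $N$ maximal monotone mappings in reflexive Banach spaces, with one half-space for each resolvent.

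Sabach [11] replaced these $N$ half-spaces by a single one, determined by the product of the resolvents. He proved strong convergence of this algorithm and of a variant of the shrinking type considered by Takahashi, Takeuchi and Kubota [12]. His applications include convex feasibility [11, Theorem 5.1], and his main Banach space example is $L^p$ with $f=(1/p)\|\cdot\|^p$ [11, Section 6.1].

We determine the cost of this replacement in that example. Let $q=p/(p-1)$, assume that there are no computational errors, and let the unit ball contain the starting point and a solution. The worst-case numbers of iterations needed for (1.1) are as follows, where $N\ge2$, $\varepsilon$ is small and the space is infinite-dimensional.

| Algorithm | $1<p\le2$ | $2\le p<\infty$ |
|---|---|---|
| Parallel algorithm of [9] | $O(\varepsilon^{-2})$ | $O(\varepsilon^{-p})$ |
| Hybrid algorithm of [11] | $\Theta(N^q\varepsilon^{-2q})$ | $\Theta(N^2\varepsilon^{-2p})$ |
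| Shrinking algorithm of [11], $p\neq2$ | $\Theta(N^q\varepsilon^{-2q})$ | $\Theta(N^2\varepsilon^{-2p})$ |

The constants depend only on $p$. As $p\to1$, the exponent for the product algorithms tends to infinity, while the bound for the parallel algorithm keeps the exponent 2. The lower bounds are our main contribution. They are attained by polytopes whose dimension grows with the number of iterations.

The closest lower bounds known to us are due to Pang [8, Section 7]. They concern the objective value in Haugazeau's algorithm with orthogonal projections: the rate is of order $1/n$ in an example with two half-spaces, and it can be worse without a regularity assumption. Rates for products of projections onto subspaces, without the hybrid step, appear in [1, 10]. We know of no earlier sharp bounds for the algorithms of [11].

We borrow two general ideas. Our examples advance by one block of coordinates at each step, as in the lower bounds of Nemirovski and Yudin [7]. We also prescribe the iterates first and then interpolate convex sets through them, as in [13].

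Section 2 collects the facts we need. Section 3 states the main result (Theorem 3.1), proves the upper bound, and reduces the lower bound to the construction of certain finite sequences. These are built in Section 4 for $p\ne2$ and in Section 5 for $p=2$. Section 6 treats related algorithms.

## 2. Preliminaries

Throughout, $X$ is a real infinite-dimensional $L^p$ space, such as $\ell^p$ or $L^p[0,1]$, where $1<p<\infty$. We put

$$f=\frac1p\|\cdot\|^p,\qquad r=\max\{p,2\},\qquad s=\max\{q,2\}.$$

The letters $c$ and $C$ denote positive constants which depend only on $p$ and may change from line to line. We write $A\asymp B$ if $cB\le A\le CB$. We also put

$$\varphi(t)=|t|^{p-1}\operatorname{sgn}t,\qquad a=\begin{cases}0,&p\ge2,\\-1,&p<2.\end{cases}$$

### 2.1. Properties of the Bregman Distance

We have $\nabla f(x)=\varphi\circ x$. The Bregman distance $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$ satisfies the three point identity

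$$(2.1)\qquad \langle\nabla f(w)-\nabla f(x),z-w\rangle=D_f(z,x)-D_f(z,w)-D_f(w,x).$$

The following estimates are standard (cf. [14]).

PROPOSITION 2.1. (i) *For all $z_0,\dots,z_m\in X$,*
$$D_f(z_m,z_0)\le Cm\sum_{i=1}^mD_f(z_i,z_{i-1}).$$
(ii) *If $\|x\|$ and $\|y\|$ are bounded by a constant depending only on $p$, then*
$$\|x-y\|^r+\|\nabla f(x)-\nabla f(y)\|_*^s\le CD_f(x,y).$$

PROOF. Let $V(t)=|t|^{p/2}\operatorname{sgn}t$. On the real line,
$$D_f(t,t')\asymp(|t|+|t'|)^{p-2}|t-t'|^2\asymp|V(t)-V(t')|^2 .$$
Indeed, all three expressions are $p$-homogeneous. On the unit circle they are continuous, positive off the diagonal, and comparable to $|t-t'|^2$ near it. Thus $D_f(x,y)\asymp\|V\circ x-V\circ y\|_2^2$, which gives (i).

The bound for $\|x-y\|^r$ follows pointwise if $p\ge2$, and from Hölder's inequality if $p<2$. Applying it in $L^q$ and using $D_f(x,y)=D_{f^*}(\nabla f(y),\nabla f(x))$ completes the proof of (ii). □

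### 2.2. Properties of Bregman Projections

Let $F$ be nonempty, closed and convex. The point $\operatorname{proj}^f_F(x)$ is the unique minimizer of $D_f(\cdot,x)$ over $F$. A point $w\in F$ equals $\operatorname{proj}^f_F(x)$ if and only if

$$(2.2)\qquad\langle\nabla f(w)-\nabla f(x),z-w\rangle\ge0\quad\forall z\in F$$

(see [3, Corollary 4.4]). By (2.1), this is equivalent to

$$(2.3)\qquad D_f(z,w)+D_f(w,x)\le D_f(z,x)\quad\forall z\in F.$$

### 2.3. Coordinate Spaces

A *coordinate space* is $\mathbb R^d$ with the norm $(\sum_i\mu_i|x_i|^p)^{1/p}$ and the pairing $\sum_i\mu_i\xi_ix_i$. We call $\mu_i>0$ the *mass* of the $i$th coordinate.

Such a space is isometric to the span $Y\subset X$ of $d$ disjointly supported indicator functions. Let $P$ be the averaging projection onto $Y$. For $x\in Y$ and $z\in X$ we have $\langle\nabla f(x),Pz\rangle=\langle\nabla f(x),z\rangle$ and $D_f(Pz,x)\le D_f(z,x)$. Hence the Bregman projection of a point of $Y$ onto an intersection of half-spaces with normals in $\operatorname{span}\nabla f(Y)$ lies in $Y$. It is therefore enough to construct our examples in coordinate spaces.

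## 3. Complexity of Products of Bregman Projections

Given $x_0\in X$, put

$$(3.1)\qquad\begin{cases}y_n=\operatorname{proj}^f_{K_N}\cdots\operatorname{proj}^f_{K_1}(x_n),\\ C_n=\{z:D_f(z,y_n)\le D_f(z,x_n)\},\\ Q_n=\{z:\langle\nabla f(x_n)-\nabla f(x_0),z-x_n\rangle\ge0\}.\end{cases}$$

The *hybrid algorithm* and the *shrinking algorithm* are, respectively,

$$(3.2)\qquad x_{n+1}=\operatorname{proj}^f_{C_n\cap Q_n}(x_0),$$

$$(3.3)\qquad x_{n+1}=\operatorname{proj}^f_{C_0\cap\dots\cap C_n}(x_0).$$

These are the algorithms of [11, Theorem 5.1] with zero errors. For either one, let $T(N,\varepsilon)$ be the supremum of $\min\{n:R(x_n)\le\varepsilon\}$ over all $\|x_0\|\le1$ and all closed and convex sets $K_1,\dots,K_N$ having a common point in the closed unit ball.

THEOREM 3.1. *Let $X$ be an infinite-dimensional $L^p$ space, $1<p<\infty$, and let $f=(1/p)\|\cdot\|^p$. There are $c,C,\varepsilon_0>0$, depending only on $p$, such that Algorithm (3.2) satisfies*

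$$c\left(\frac N{\varepsilon^r}\right)^s\le T(N,\varepsilon)\le C\left(\frac N{\varepsilon^r}\right)^s\qquad(N\ge2,\ 0<\varepsilon\le\varepsilon_0).$$

*Algorithm (3.3) satisfies the upper bound for every $p$ and the lower bound for $p\ne2$. The lower bounds remain true if all the sets are required to be polytopes.*

The proof is divided into several lemmata. The first gives the upper bound.

LEMMA 3.1. *If $\|x_0\|\le1$ and $K$ contains a point $u$ with $\|u\|\le1$, then both algorithms satisfy $\sum_nR(x_n)^{rs}\le CN^s$.*

PROOF. Let $y_n^0=x_n$, $y_n^i=\operatorname{proj}^f_{K_i}(y_n^{i-1})$ and $\Delta_n=\sum_{i=1}^ND_f(y_n^i,y_n^{i-1})$. By (2.3),

$$(3.4)\qquad D_f(z,y_n)+\Delta_n\le D_f(z,x_n)\quad\forall z\in K.$$

Thus $K\subset C_n$. By induction and (2.2), both algorithms satisfy $K\subset Q_n$ and $x_{n+1}\in Q_n$. By (2.1), every $z\in Q_n$ satisfies $D_f(z,x_n)+D_f(x_n,x_0)\le D_f(z,x_0)$. Taking $z=u$ and $z=x_{n+1}$, as in [11], we obtain

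$$(3.5)\qquad D_f(u,x_n)\le C,\qquad\sum_nD_f(x_{n+1},x_n)\le D_f(u,x_0)\le C.$$

Also $D_f(u,y_n^i)\le D_f(u,x_n)$. Since $D_f(u,x)\ge\|x\|^p/q-\|x\|^{p-1}$, all the points $y_n^i$ have norm at most $C$.

Now (3.4), (2.1), Proposition 2.1(ii) and $x_{n+1}\in C_n$ give

$$\begin{aligned}\Delta_n&\le\langle\nabla f(y_n)-\nabla f(x_n),u-x_n\rangle\\&\le C\|\nabla f(y_n)-\nabla f(x_{n+1})\|_*+C\|\nabla f(x_{n+1})-\nabla f(x_n)\|_*\\&\le CD_f(x_{n+1},x_n)^{1/s}.\end{aligned}$$

Hence $\sum_n\Delta_n^s\le C$. Since $y_n^i\in K_i$, Proposition 2.1 also gives

$$(3.6)\qquad R(x_n)^r\le C\max_iD_f(y_n^i,x_n)\le CN\Delta_n,$$

and the result follows. □

The lower bound combines two objects. The first is a closed polygon which moves a distance of order $\varepsilon$ from its starting point.

LEMMA 3.2. *For $N\ge2$ and $0<\varepsilon\le\varepsilon_0(p)$ there are points $z^*,z_0,\dots,z_N$ in two-dimensional $\ell^p$, with $z_N=z_0$ and $\|z_0\|,\|z^*\|\le1/2$, such that:*

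(i) *$\langle\nabla f(z_i)-\nabla f(z_{i-1}),z^*-z_i\rangle$ is zero for $2\le i\le N$ and is at least $-C\varepsilon^r/N$ for $i=1$;*

(ii) *$\operatorname{dist}(z_0,[z^*,z_i])>\varepsilon$ for some $i$.*

PROOF. Put $\theta=25\varepsilon$, $\theta_i=\theta\min\{i,N-i\}/N$ and
$$b_i=\theta_i\big(\varphi(a+\theta_i)-\varphi(a+\theta_{i-1})\big).$$
Since $\varphi'\le C\theta^{r-2}$ on $[a,a+\theta]$, we have $|b_i|\le C\theta^r/N$. Set $t_0=t_N=1$ and define
$$\varphi(t_{i-1})=\varphi(t_i)+b_i/t_i,\qquad i=N,\dots,2.$$
For small $\theta$, induction gives $|t_i-1|\le C\theta^r\le1/2$ for all $i$, and $|t_i-t_{i-1}|\le C\theta^r/N$ for $i\ge2$.

Let $z_i=(a+\theta_i,t_i)$ and $z^*=(a,0)$. The expression in (i) equals $-b_i-t_i(\varphi(t_i)-\varphi(t_{i-1}))$, which vanishes for $i\ge2$. Summing (2.1) around the polygon gives
$$0\le b_1+t_1(\varphi(t_1)-1)=\sum_{i=1}^ND_f(z_i,z_{i-1})\le C\theta^r/N+C(t_1-1)^2 .$$
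As $|t_1-1|$ is small, this implies $|t_1-1|\le C\theta^r/N$, and (i) follows.

Choose $i$ with $\theta_i\ge\theta/3$. The points of $[z^*,z_i]$ are $(a+\lambda\theta_i,\lambda t_i)$, $0\le\lambda\le1$. Their distance from $z_0$ is at least $\theta/6$ if $\lambda\ge1/2$, and at least $1/4$ otherwise. Dividing all the points by 4 completes the proof. □

The second object is a long trajectory. A *chain of length $M$ and margin $\eta>0$* for one of the algorithms consists of points $u$ and $x_n,w_n,y_n$ $(0\le n<M)$ in a coordinate space, with $\|x_0\|,\|u\|\le1/2$, such that for all $n,k$:

(A1) $\langle\nabla f(w_n)-\nabla f(x_n),w_k-w_n\rangle\ge0$;

(A2) $\langle\nabla f(w_n)-\nabla f(x_n),u-w_n\rangle\ge\eta$;

(A3) $\nabla f(w_n)-\nabla f(y_n)$ vanishes at $u$ and at $y_k$;

(A4) consecutive points $x_n$ satisfy (3.2), respectively (3.3), where $C_n$ and $Q_n$ are formed from the given $x_n$ and $y_n$.

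Multiplying all the points by $\lambda>0$ preserves (A1)–(A4) and multiplies the margin by $\lambda^p$.

LEMMA 3.3. *For every $M\ge1$ there is a chain of length $M$ and margin $cM^{-1/s}$ for Algorithm (3.2). If $p\ne2$, there is also one for Algorithm (3.3).*

We prove this lemma in Sections 4 and 5.

PROOF OF THEOREM 3.1. Only the lower bound remains. Choose $M\asymp(N/\varepsilon^r)^s$ so that the margin in Lemma 3.3 is at least the quantity $C\varepsilon^r/N$ of Lemma 3.2(i). In the $\ell^p$-sum of the two spaces, define

$$K_1=\operatorname{conv}\big(\{(u,z^*)\}\cup\{(w_k,z_1):0\le k<M\}\big),$$
$$K_i=\operatorname{conv}\{u,y_0,\dots,y_{M-1}\}\times[z^*,z_i],\qquad2\le i\le N.$$

The common point $(u,z^*)$ and the starting point $(x_0,z_0)$ lie in the unit ball.

By (A1), (A2) and Lemma 3.2(i), inequality (2.2) with $x=(x_n,z_0)$ and $w=(w_n,z_1)$ holds at every point generating $K_1$. So $(x_n,z_0)$ projects to $(w_n,z_1)$. By (A3) and Lemma 3.2(i), the subsequent projections are $(y_n,z_2),\dots,(y_n,z_N)=(y_n,z_0)$.

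The half-spaces in (3.1) thus impose no condition on the second component. By (A4), the first $M$ iterates are $(x_n,z_0)$. The second component of any point of $K_i$ lies in $[z^*,z_i]$, so $R(x_n,z_0)>\varepsilon$ by Lemma 3.2(ii). Hence $T(N,\varepsilon)\ge M$. □

## 4. Chains in the Case $p\ne2$

Each step of our chain changes one block of coordinates of $x_n$. The point $w_n$ is obtained by adding an oscillation of mean zero to $\nabla f(y_n)$. An oscillation of intensity $e$ costs $O(e)$ in (A1), but its interaction across a change of the block gains $ce^\gamma$, where

$$\gamma:=\frac1r+\frac1s<1 .$$

### 4.1. Parameters

Put $\Psi(t)=\varphi^{-1}(a+t)-a$. We say that a coordinate has *level* $t$ if its value is $a+\Psi(t)$. The corresponding coordinate of the gradient is then $a+t$.

The function $\Psi$ is increasing, $\Psi(0)=0$, $\Psi(1)=1$, and $\Psi$ is Lipschitz on $[1/2,3/2]$. With $r'=r/(r-1)$,

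$$(4.1)\qquad|\Psi(t)|\asymp|t|^{r'-1},\qquad|\Psi(1+t)-1|\asymp|t|^{s-1}\qquad(|t|\le1/2).$$

The scalar Bregman distance with first argument of level 1 and second argument of level $t$ is
$$h(t)=\int_1^t(\Psi(t')-1)\,dt' .$$
This function is convex, and $h(1+t)\asymp t^s$ for $0\le t\le1/2$. Let $\tau>1$ satisfy $h(\tau)=h(0)$.

Fix $\alpha\in(1/s,q/s)$ and put $\beta=\alpha-1/s$. Then $0<p\beta<\alpha<1$. Let
$$\sigma_n=n^\alpha,\qquad\delta_n=\sigma_{n+1}-\sigma_n\asymp n^{\alpha-1}.$$
The sequence $\delta_n$ decreases.

We shall choose a small $\rho\in(0,1/2]$, then a small $\nu>0$, and then a large integer $J$, all depending only on $p$. Constants are independent of each of these parameters until it has been fixed. For $n\ge J$, define $E_n>0$ by

$$(4.2)\qquad\sigma_nh(1+E_n)=\delta_n\big(h(0)-h(\nu)\big).$$

Since $h(0)-h(\nu)\asymp\nu$, we have $E_n\asymp(\nu/n)^{1/s}$. The sequence $E_n$ decreases, and we take $J$ so large that $E_J\le\nu$.

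Concavity of $t\mapsto(1+t)^\alpha-1$ gives $h(1+E_{n+1})\ge\frac n{n+1}h(1+E_n)$. Convexity of $h$ then gives $E_{n+1}\ge\frac n{n+1}E_n$. Hence $\sigma_n(E_n-E_{n+1})\le C\delta_nE_n$. Writing $S_n=\sum_{J\le j<n}\delta_jE_j$, with $S_0=0$, we obtain

$$(4.3)\qquad\sigma_k(E_k-E_n)\le C(S_n-S_k)\qquad(J\le k\le n).$$

### 4.2. The Iterates

Let $M>J$. We index the chain by $0,J,J+1,\dots,M$, so that $J$ is the successor of 0. The space has the following coordinates.

- The *initial cell* has three coordinates, each of mass $\sigma_J/3$.
- For $J\le j\le M$, *cell $j$* consists of a *permanent pair* of total mass $(1-\rho)\delta_j$ and a *transient pair* of total mass $\rho\delta_j$. The two coordinates of a pair have equal masses.
- There are two *auxiliary coordinates*, of masses $\sigma_J/3$ and 1.

The points $x_n$, $y_n$ and $u$ will be constant on each cell and zero in the auxiliary coordinates.

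The point $x_0$ has level 0 in every cell. The point $y_0$ has level $\tau$ in the initial cell and level 0 in the other cells. For $n\ge J$ the levels are as follows.

| | initial cell and cells $j<n$ | cell $n$ | cells $j>n$ |
|---|---|---|---|
| $x_n$ | $1$ | $0$ | $0$ |
| $y_n$ | $1+E_n$ | $\nu$ | $0$ |

LEMMA 4.1. *Condition* (A4) *holds for both algorithms.*

PROOF. Put $\xi_n=\nabla f(x_n)-\nabla f(x_0)$ and $g_n=\nabla f(y_n)-\nabla f(x_n)$. These are inward normals of $Q_n$ and $C_n$, respectively, and
$$\xi_J=\frac{g_0}\tau,\qquad\xi_{n+1}=\Big(1-\frac{E_n}\nu\Big)\xi_n+\frac{g_n}\nu\quad(n\ge J).$$
All the coefficients are nonnegative.

By the choice of $\tau$ and by (4.2), the successor of $x_n$ lies on the boundary of $C_n$. So do all later iterates, since they differ from it only outside the support of $g_n$. Disjointness of supports also gives $\langle\xi_n,x_{n+1}-x_n\rangle=0$ for $n\geq J$.

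Thus $\xi_{n+1}$ is a nonnegative combination of inward normals of $C_n$ and $Q_n$, and both constraints are active at $x_{n+1}$. By induction it is also a nonnegative combination of the $g_k$, $k\le n$, whose constraints are all active at $x_{n+1}$. The first step is covered by $\xi_J=g_0/\tau$. Now apply (2.2). □

### 4.3. The Intermediate Points

The first step needs a separate construction.

LEMMA 4.2. *There are $\omega,\omega'\in\mathbb R^3$, with means $\tau$ and 1 respectively, and $\zeta,\zeta'>0$, such that $a+\omega_i'\ne0$ for all $i$ and*

$$\sum_i\omega_i\big(\Psi(\omega_i')-\Psi(\omega_i)\big)+\varphi(\zeta)(\zeta'-\zeta)>0,$$
$$\sum_i(\omega_i'-1)\big(\Psi(\omega_i)-\Psi(\omega_i')\big)+\varphi(\zeta')(\zeta-\zeta')>0.$$

PROOF. Denote the two sums over $i$ by $I$ and $I'$. Let $\kappa=3\tau-5/2$ and $\omega'=\omega+(1/2,-\kappa,0)$. Then
$$I+I'=\tfrac12\big(\Psi(\omega_1+\tfrac12)-\Psi(\omega_1)\big)-(1+\kappa)\big(\Psi(\omega_2)-\Psi(\omega_2-\kappa)\big).$$
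As $t\to\infty$, the derivative $\Psi'(t)$ tends to infinity if $p<2$ and to zero if $p>2$. We can therefore make $I+I'>0$ by taking $\omega_1$ large in the first case and $\omega_2$ large in the second. Choose $\omega_3$ to give the required means. A small perturbation preserving the means ensures $a+\omega_i'\ne0$.

Take $b\in(-I,I')$ and put $\zeta'=\zeta+b/\varphi(\zeta)$. The first expression equals $I+b>0$. The second tends to $I'-b>0$ as $\zeta\to\infty$. □

In the initial cell, let $w_0$ have levels $\omega_i$, and let $w_n$ have levels $\omega_i'+E_n$ for $n\ge J$. In the first auxiliary coordinate, let $w_0$ have value $\zeta$, and let the other $w_n$ have value $\zeta'$.

At time $n$, the *intensity* of a pair in cell $j$ is

$$e=\begin{cases}E_j&\text{for the permanent pair},\\ \nu(1+|n-j|)^{-1/\gamma}&\text{for the transient pair}.\end{cases}$$

Its *amplitude* is $A_n=e^{1/s}$ if $j<n$, and $A_n=e^{1/r'}$ if $j\ge n$. The two levels of $w_n$ in this pair are the level of $y_n$ plus and minus $A_n$.

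The second auxiliary coordinate of $w_n$ is specified later. Whatever its value, (A3) holds, because $\nabla f(w_n)-\nabla f(y_n)$ has mean zero on every cell.

Let $B(n,k)$ be the left-hand side of (A1) with the second auxiliary coordinate omitted.

LEMMA 4.3. *The parameters $\rho,\nu,J$ and a constant $\Lambda>0$ can be chosen, depending only on $p$, so that*

$$B(n,k)\ge\begin{cases}-\Lambda(S_k-S_n),&k>n,\\ 2^{p-1}\Lambda(S_n-S_k),&k<n.\end{cases}$$

PROOF. Consider a pair in cell $j$. Let $b_n\in\{0,1\}$ be the level of $x_n$, and let $b_n+v_n$ be the level of $y_n$. Thus $v_n$ is $E_n$, $\nu$ or 0 according as $j<n$, $j=n$ or $j>n$. For small $\nu$ we have $v_n+A_n\le1/2$.

Write $\Psi(b_n+v_n\pm A_n)=m_n\pm d_n$, where $d_n\ge0$. The contribution of the pair to $B(n,k)$, per unit mass, is

$$(4.4)\qquad\Gamma=v_n(m_k-m_n)+A_n(d_k-d_n).$$

Put $G_n=(v_n+A_n)^s$ if $j<n$, and $G_n=(v_n+A_n)^{r'}$ if $j\ge n$. By (4.1),

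$$(4.5)\qquad(v_n+A_n)\big(|m_n-b_n|+d_n\big)\le CG_n .$$

If $j\ge n$ and $v_n\le A_n$, then $\Psi(v_n-A_n)\le0$, and so

$$(4.6)\qquad d_n\ge\Psi(A_n)/2\ge ce^{1/r}.$$

Let $S=|S_n-S_k|$. In the first three steps we assume that $n,k\ge J$ and put $i=\min\{n,k\}$.

*Step 1: the initial cell and the permanent pairs.* Pairs with $j>\max\{n,k\}$ contribute zero. In the initial cell and in pairs with $j<i$, the levels of $w_n$ and $w_k$ differ by $|E_n-E_k|$. For large $J$ these levels lie in fixed intervals on which $\Psi$ is Lipschitz. Their total contribution is therefore at least $-C\sigma_i|E_n-E_k|\ge-CS$, by (4.3).

If $n<j<k$, then $v_n=0$ and (4.5) gives

$$(4.7)\qquad\Gamma\ge-A_nd_n\ge-CE_j .$$

If $k<j<n$, then $v_n=E_n\le E_j$, while $A_nd_k\ge cE_j^{1/s}E_j^{1/r}$ by (4.6). Hence

$$(4.8)\qquad\Gamma\ge cE_j^\gamma-CE_j .$$

It remains to consider $j=k$ and $j=n$. For fixed $\nu$, the permanent amplitudes and the numbers $E_n$ tend to zero uniformly as $J\to\infty$. Thus $\Gamma=o(1)$ for $j=k$. For $j=n$ we have $\Gamma=\nu(1-\Psi(\nu))+o(1)$ if $k>n$, and $\Gamma=-\nu\Psi(\nu)+o(1)$ if $k<n$.

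Take $\Psi(\nu)\le1/4$ and $J$ large. These two pairs then contribute at least $\nu\delta_n/4$ if $k>n$, and at least $-\nu\delta_k$ if $k<n$.

*Step 2: the transient pairs.* Splitting the sum at $j=n/2$ and using $1/\gamma>1$, we get
$$\sum_j\delta_j(1+|n-j|)^{-1/\gamma}\le C\sigma_nn^{-1/\gamma}+C\delta_n\le C\delta_n .$$
Since $\sigma_nE_n^s\le C\nu\delta_n$ and $\nu^{r'}\le\nu$, it follows that

$$(4.9)\qquad\sum_j\delta_jG_n\le C\nu\delta_n ,$$

where $G_n$ refers to the transient pair in cell $j$. By (4.4) and (4.5),

$$(4.10)\qquad\Gamma\ge v_n(m_k-b_n)+A_nd_k-CG_n .$$

The term $v_n(m_k-b_n)$ is bounded as follows.

- For $j>n$ it is zero, and for $j=n$ it is at least $-C\nu$.
- For $j<i$ its absolute value is at most $CE_n(E_k+A_k)^{s-1}\le CG_i$, because both $E_n$ and $A_n$ decrease in $n$ for $n>j$.
- For $k\le j<n$ it is at least $-CE_n\ge-CE_j$.

The term $A_nd_k$ is always nonnegative. If $k\le j<n$, the intensities at times $n$ and $k$ are both at least $\nu(1+n-k)^{-1/\gamma}$. Estimate (4.6) applies at time $k$, even for $j=k$, since $\nu\le\nu^{1/r'}$. Therefore
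$$A_nd_k\ge\frac{c\nu^\gamma}{1+n-k}.$$
There are $n-k$ such cells, and each has $\delta_j\ge\delta_n$.

Using (4.9) at times $n$ and $i$, we conclude that the transient pairs contribute at least $-C\rho\nu\delta_n$ if $k>n$, and at least $\rho(c\nu^\gamma\delta_n-C\nu\delta_k-CS)$ if $k<n$.

*Step 3: choice of the parameters.* For $k>n$ we have shown that
$$B(n,k)\ge(1/4-C\rho)\nu\delta_n-CS .$$
Fix $\rho$ so that the first term is nonnegative. Then fix $\Lambda$ at least as large as the coefficient of $S$ here and the constant in (4.7). This gives the first inequality of the lemma.

For $k<n$, using $E_k\le\nu$, we get
$$B(n,k)-2^{p-1}\Lambda S\ge c\nu^\gamma\delta_n+\sum_{k<j<n}\delta_j\big(cE_j^\gamma-CE_j\big)-C\nu\delta_k .$$
If $n\le2k$, then $\delta_k\le C\delta_n$. Since $\gamma<1$, we can fix $\nu$ so small that the first term dominates the last in this case.

For large $J$ we have $cE_j^\gamma-CE_j\ge E_j$, so the sum is nonnegative. If $n>2k$, the sum is at least
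$$\sum_{k<j\le2k}\delta_jE_j\ge c\,k^{1-1/s}\nu^{1/s}\delta_k ,$$
which exceeds $C\nu\delta_k$ for large $J$. This gives the second inequality.

*Step 4: the time 0.* Suppose that exactly one of $n,k$ is zero. By Lemma 4.2 and continuity, the initial cell and the first auxiliary coordinate together contribute at least $c\sigma_J$ when $J$ is large.

Let $n=0$. The permanent pairs satisfy (4.7) for $j\le k$ and contribute zero for $j>k$. The transient pairs satisfy $\Gamma\ge-C\nu(1+j)^{-1/\gamma}$. Hence
$$B(0,k)\ge c\sigma_J-C\delta_J-\Lambda S_k .$$

Let $k=0$. The permanent pairs satisfy (4.8) for $j<n$, satisfy $\Gamma\ge-C$ for $j=n$, and contribute zero for $j>n$. By (4.9) and (4.10), the transient pairs contribute at least $-C\delta_J-CS_n$. Hence
$$B(n,0)-2^{p-1}\Lambda S_n\ge c\sigma_J-C\delta_J+\sum_{J\le j<n}\delta_j\big(cE_j^\gamma-CE_j\big).$$

Since $\sigma_J/\delta_J\to\infty$ and $E_J\to0$, both required inequalities hold for large $J$. We now fix $J$. □

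PROOF OF LEMMA 3.3 FOR $p\ne2$. Let $Z=(\Lambda S_M)^{1/p}$. Give the second auxiliary coordinate of $w_n$ the value
$$Z+Z^{1-p}\Lambda S_n\in[Z,2Z].$$
Its contribution to (A1) is $\Lambda(S_k-S_n)$ multiplied by a number in $[1,2^{p-1}]$. Thus Lemma 4.3 gives (A1).

Let $u$ have value $a+L(M/j)^\beta$ in cell $j$ and value $a+L(M/J)^\beta$ in the initial cell, where $L>0$. The vector $u-x_0$ is constant on cells and zero in the auxiliary coordinates. So for $n\ge J$,
$$\langle\nabla f(w_n)-\nabla f(x_n),u-x_0\rangle=\langle g_n,u-x_0\rangle\ge\sigma_nE_nL(M/n)^\beta\ge cLM^\beta .$$
For $n=0$ the pairing equals $\tau\sigma_JL(M/J)^\beta\ge cLM^\beta$.

Next consider $\langle\nabla f(w_n)-\nabla f(x_n),w_n-x_0\rangle$. A pair contributes $v_nm_n+A_nd_n\le v_nb_n+CG_n$ per unit mass. Here $v_nb_n\le E_j$, and $G_n\le CE_j$ for permanent pairs with $j\ne n$. The remaining terms $G_n$ have a bounded weighted sum, by (4.9), or directly if $n=0$. The initial cell and the first auxiliary coordinate contribute at most $C$. Therefore
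$$\langle\nabla f(w_n)-\nabla f(x_n),w_n-x_0\rangle\le C+C\sum_{j=J}^M\delta_jE_j+(2Z)^p\le CM^\beta .$$
For a large constant $L$, condition (A2) holds with $\eta=M^\beta$.

Since $p\beta<\alpha$,
$$\|x_0\|^p+\|u\|^p\le CM^\alpha+CM^{p\beta}\sum_{j=1}^Mj^{\alpha-1-p\beta}\le CM^\alpha .$$
Multiplying all the points by $cM^{-\alpha/p}$ gives a chain of length $M-J+2$ and margin $cM^{\beta-\alpha}=cM^{-1/s}$. As $J$ depends only on $p$, replacing $M$ by $M+J$ and truncating the chain proves the lemma. □

## 5. Chains in Hilbert Spaces

For $p=2$ we have $\gamma=1$, and the preceding construction fails. We use instead the fact that Algorithm (3.2) discards old half-spaces. The notation in this section is independent of Section 4.

PROOF OF LEMMA 3.3 FOR $p=2$. Let $b,b',b'',e_1,\dots,e_{M+1}$ be orthonormal. The starting point is the origin. Put $\kappa=1/20$, let $m$ be a large absolute integer, and define
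$$\delta=\frac1{2^m-1},\qquad t_1=\frac{3\kappa}{4\delta},\qquad t_{n+1}=t_n+\frac1{t_n},\qquad L=8t_M\le C\sqrt M .$$

*The iterates.* For $n\ge1$ let $x_n=t_nb+e_n$. Then $x_{n+1}-x_n\perp x_n$. For $1\le n\le M$ put $\pi_n=\kappa(1-t_n/L)\in[7\kappa/8,\kappa]$. By the intermediate value theorem there is $\nu_n\in[\pi_n^2/8,\pi_n^2]$ with

$$(5.1)\qquad(2\nu_n-\nu_n^2)(2+t_n^{-2})=(\pi_n-\nu_n/t_n)^2(1+t_n^{-2}).$$

Define
$$E_n=(\pi_n-\nu_n/t_n)/t_n,\qquad y_n=x_n+\nu_n(x_{n+1}-x_n)+E_nx_n .$$
For large $m$ we have $0\le E_n\le\nu_n/2$. Equation (5.1) says that $\|x_{n+1}-y_n\|=\|x_{n+1}-x_n\|$. Thus both $C_n$ and $Q_n$ are active at $x_{n+1}$, and
$$x_{n+1}=(1-E_n/\nu_n)x_n+(y_n-x_n)/\nu_n .$$
By (2.2), this is a step of (3.2).

To reach $x_1$, put $y_0=(1+\delta)x_1$. Begin the chain with the $m$ iterates $(1-2^{-i})y_0$, $0\le i<m$, each associated with the same points $w_0$ and $y_0$. Every step of (3.2) halves the distance to $y_0$, and the $m$th step arrives at $(1-2^{-m})y_0=x_1$. This proves (A4).

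*The intermediate points.* Let $\tau_n=\langle y_n,b\rangle$ and $\theta^2=\kappa/(L-\kappa)$. Then $\tau_0=t_1+3\kappa/4$. For $n\ge1$,
$$\tau_n=t_n+\pi_n\ge\tau_0+\kappa/8,\qquad\pi_n=\theta^2(L-\tau_n).$$
Define $u=2Lb$ and
$$w_0=y_0+\theta(L-\tau_0)b'+4\kappa^2b'',\qquad w_n=y_n+\theta(L-\tau_n)b'+2\kappa^2b''\quad(n\ge1).$$
Condition (A3) is immediate.

We check (A1) for $n\ge1$ and $k\ne n$. The contributions of $b$ and $b'$ cancel, and that of $b''$ is nonnegative. The remaining contribution is
$$(\nu_n-E_n)\langle y_n-y_k,e_n\rangle+\nu_n\langle y_k-y_n,e_{n+1}\rangle .$$
Unless $(n,k)=(1,0)$, this is at least $\frac12\nu_n(1-2\kappa^2)-\nu_n^2\ge0$. In the exceptional case it is at least $-\nu_1(\delta+2\nu_1)\ge-3\kappa^4$ for large $m$, while $b''$ contributes $4\kappa^4$.

For one of the $m$ initial iterates $x$ we have $y_0-x=\lambda x_1$ with $2\delta\le\lambda\le2$. Thus $\lambda t_1\ge3\kappa/2$, whereas $\theta^2(L-\tau_0)\le\kappa$. For $k\ge1$ and $t_1\ge96/\kappa$,
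$$\begin{aligned}\langle w_0-x,w_k-w_0\rangle&\ge\big(\lambda t_1-\theta^2(L-\tau_0)\big)(\tau_k-\tau_0)-2\lambda-8\kappa^4\\&\ge\lambda t_1\Big(\frac\kappa{24}-\frac2{t_1}\Big)-8\kappa^4\ge\frac{\kappa^2}{32}-8\kappa^4>0 .\end{aligned}$$
This proves (A1).

In (A2), the directions $b,b'$ contribute $\pi_nL$ for $n\ge1$, and at least $\kappa L$ for the initial iterates. The other directions contribute at least $-5$. For large $m$, condition (A2) therefore holds with $\eta=\kappa L/2$. Dividing all the points by $4L$ gives a margin of at least $cM^{-1/2}$. Keeping the first $M$ terms completes the proof. □

This chain does not satisfy (3.3). The lower bound for the shrinking algorithm with $p=2$ is not proved here.

## 6. Related Algorithms

### 6.1. Other Choices of Half-Spaces

For convex feasibility, the error-free parallel algorithm of [9] is (3.2) with $C_n$ replaced by

$$(6.1)\qquad\bigcap_{i=1}^N\big\{z:D_f\big(z,\operatorname{proj}^f_{K_i}(x_n)\big)\le D_f(z,x_n)\big\}.$$

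One can also keep the product and a single half-space, but translate $C_n$ to

$$(6.2)\qquad\{z:D_f(z,y_n)+\Delta_n\le D_f(z,x_n)\},$$

where $\Delta_n$ is as in Lemma 3.1. In Hilbert spaces, this use of the intermediate projections underlies the accelerations of Gearhart and Koshy [5] and of Cegielski and Censor [4].

PROPOSITION 6.1. *In the setting of Theorem 3.1, replacing $C_n$ by (6.1) in either algorithm gives $T(N,\varepsilon)\le C\varepsilon^{-r}$. Replacing it by (6.2) gives $T(N,\varepsilon)\le CN\varepsilon^{-r}$.*

PROOF. Both sets contain $K$, by (2.3) and (3.4). Hence (3.5) and the norm bounds following it remain valid. For (6.1), Proposition 2.1(ii) and the triangle inequality through $x_{n+1}$ give $R(x_n)^r\le CD_f(x_{n+1},x_n)$. For (6.2) we have $\Delta_n\le D_f(x_{n+1},x_n)$, and (3.6) applies. Summing over $n$ proves both assertions. □

Thus the outer exponent $s$ in Theorem 3.1 is caused by the position of $C_n$. It can be removed without computing any additional projections.

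### 6.2. Zeroes of Monotone Mappings and Equilibrium Problems

Let $A_i$ be the normal cone mapping of $K_i$, and let $g_i$ be the zero bifunction on $K_i\times K_i$. For every $\lambda>0$,
$$\operatorname{Res}^f_{\lambda A_i}=\operatorname{Res}^f_{\lambda g_i}=\operatorname{proj}^f_{K_i},$$
and $K_i$ is the solution set of both problems. Our examples are therefore also instances of [11, Theorems 3.1 and 4.1], with accuracy measured by the largest distance to the individual solution sets. The lower bounds of Theorem 3.1 hold there, for the same values of $p$, for every choice of the resolvent parameters.
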